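# A Short Proof of the Age of Information Bounds for Max-Weight Scheduling in Wireless Uplink Networks with Partial Observations

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper concerns a slotted uplink in which an access point (AP) polls one device per slot over memoryless unreliable channels. Each device keeps the newest packet of a Bernoulli stream of status updates, and the AP learns the age of that packet only by receiving it. For this network, Liu, Zhang, Gong and Chen proved two upper bounds on the weighted age of information (AoI) of their Partially Observable Max-Weight (POMW) policy. Their proof determines the AP's belief states, finds the least favorable one, and compares Lyapunov drifts. We give a proof that needs none of these steps. It rests on two facts: the AoI of a device is reduced by at most one unit per slot on average, and no device has a larger weight than the scheduled one. The proof also gives a stronger statement. For any positive policy parameters and any horizon, starting from unit ages, the expected time-average AoI of *each* device is at most its long-term AoI under random polling with probabilities proportional to those parameters.

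**Index Terms—** Age of information, multiuser scheduling, Max-Weight policy, partial observations.

## I. Introduction

Remote monitoring and control depend on how recent the receiver's information is. The age of information (AoI) measures this by the age of the newest update that the receiver holds [1]. When several sources share a wireless channel, their AoI depends on the order in which they are served. Optimal schedules are hard to compute, so simple policies with provable guarantees are of interest.

In downlink networks, the access point (AP) holds the packets and knows their ages. Kadota et al. [2] analyzed randomized and Max-Weight policies in this setting, the latter by Lyapunov optimization [3]. Kadota and Modiano [4] treated stochastic arrivals. They bounded the AoI of Max-Weight by comparing its drift with that of a tuned randomized policy.

In uplink networks, the packets wait at the devices and the AP must estimate their ages. Liu, Zhang, Gong and Chen [5] proposed the Partially Observable Max-Weight (POMW) policy for this case. Their main theorem [5, Th. 2] gives two upper bounds on its expected weighted sum AoI (EWSAoI). The proof first describes all reachable posterior distributions, or belief states. It then finds the least favorable one by a monotonicity analysis in two cases, and inserts the result into a drift comparison. The second bound also uses the AoI of a randomized policy, which was obtained in [4] from the stationary distribution of a two-dimensional Markov chain.

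We prove that theorem directly from the two age recursions. The model is that of [5]: independent Bernoulli arrivals, single-packet buffers, memoryless channels, at most one transmission per slot, and unit initial ages. Our contributions are the following.

- We give a self-contained proof of both inequalities of [5, Th. 2], for the same policy and with the same constants. The POMW policy is analyzed by one telescoping sum and the inequality that defines the policy. No belief state or stationary distribution is computed.
- The proof bounds each node separately, for every horizon and all positive policy parameters. For a node with arrival rate $\lambda$, success probability $p$ and normalized parameter $\mu$, the bound is $1/\lambda+1/(\mu p)$. The corresponding term in [5] is $1+1/(\lambda\mu p)$, which is never smaller.
- We recover the performance guarantee [5, Cor. 2] from the same bound.

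Three other works are close to ours. Liu, Wang and Chen [6] extended the belief-state analysis to a multi-antenna receiver. Zhao and Kadota [7, Th. 7] showed, in a model with renewal arrivals, that Max-Weight with conditional-mean estimates has an EWSAoI no larger than that of the optimal randomized policy. Their proof also compares drifts with a tuned randomized policy, and its conclusion concerns the weighted sum. Talak, Karaman and Modiano [8, Lemma 1] stated a conservation law for age when fresh packets are always available. Our telescoping sum is a finite-horizon version of that law for buffered packets, and it also underlies the drift arguments above. What we add is to apply it to one node's weight at a time, which removes both the belief analysis and the tuned comparison. Remark 2 explains the difference.

***Notations:*** $\mathbb{E}[\cdot]$ is expectation. The indices $i$ and $j$ range over $\{1,\dots,N\}$. Symbols shared with [5] have the same meaning here.

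## II. System Model and Problem Formulation

### A. System Model

There are $N$ nodes and one AP, and the slots are $t=0,1,2,\dots$. Let $A_{t,i}\in\{0,1\}$ indicate that an update arrives at node $i$ in slot $t$, replacing the stored one. Let $c_{t,i}\in\{0,1\}$ indicate that a transmission by node $i$ in slot $t$ would succeed. All these variables are independent, with
$$\mathbb{E}[A_{t,i}]=\lambda_i\in(0,1],\qquad \mathbb{E}[c_{t,i}]=p_i\in(0,1].$$

At the start of slot $t$, the AP chooses scheduling indicators $a_{t,i}\in\{0,1\}$ with $\sum_i a_{t,i}\le 1$. It receives the packet stored at node $i$ exactly when $a_{t,i}c_{t,i}=1$.

### B. Information Freshness Metric

The local age $d_{t,i}$ is the age of the packet stored at node $i$. The destination AoI $D_{t,i}$ is the age of the newest packet of node $i$ held by the AP. They start from $d_{0,i}=D_{0,i}=1$ and obey
$$d_{t+1,i}=1+(1-A_{t,i})\,d_{t,i},\tag{1}$$
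$$D_{t+1,i}=D_{t,i}+1-a_{t,i}c_{t,i}\,(D_{t,i}-d_{t,i}).\tag{2}$$
Thus $1\le d_{t,i}\le D_{t,i}\le t+1$, so all expectations below are finite. Moreover, $D_{1,i}=2$ and $D_{t,i}\ge2$ for all $t\ge1$.

Given priorities $\omega_i>0$, the EWSAoI of a policy is
$$R=\limsup_{T\to\infty}\frac1{NT}\sum_{t=1}^T\sum_i\omega_i\,\mathbb{E}[D_{t,i}].$$
This equals the limit used in [5] whenever that limit exists.

### C. Observations and Mean Ages

The history $\boldsymbol h_t$ lists the AP's actions before slot $t$, their outcomes, and the local ages of the packets received. It determines every $D_{t,i}$, but in general not $d_{t,i}$. A policy chooses its action from $\boldsymbol h_t$, possibly using independent randomness.

The arrival $A_{t,i}$ is independent of $d_{t,i}$. The channel state $c_{t,i}$ is independent of $(a_{t,i},d_{t,i},D_{t,i})$. Taking expectations in (1) and (2) therefore gives, under every policy,
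$$\mathbb{E}[d_{t,i}]=\sum_{s=0}^{t}(1-\lambda_i)^s\ \uparrow\ \frac1{\lambda_i}\qquad(t\to\infty),\tag{3}$$
$$\mathbb{E}[D_{t+1,i}]=\mathbb{E}[D_{t,i}]+1-p_i\,\mathbb{E}[a_{t,i}(D_{t,i}-d_{t,i})].\tag{4}$$

## III. POMW Policy

A reception from node $i$ in slot $t$ saves $D_{t,i}-d_{t,i}$ units of AoI. The AP's estimate of this saving is
$$G_{t,i}=\mathbb{E}[D_{t,i}-d_{t,i}\mid\boldsymbol h_t]=D_{t,i}-\mathbb{E}[d_{t,i}\mid\boldsymbol h_t].\tag{5}$$

***Definition 1*** ([5, Sec. IV]). Fix parameters $\beta_1,\dots,\beta_N>0$. In every slot, the POMW policy schedules one node whose weight $\beta_ip_iG_{t,i}$ is largest. Ties are broken by any rule determined by $\boldsymbol h_t$.

***Remark 1.*** Algorithm 1 of [5] implements this policy through a closed form for (5). Our analysis does not use that form. Appendix D verifies it, to confirm that the algorithm and Definition 1 describe the same policy.

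## IV. Performance Analyses

We first evaluate the Randomized Scheduling (RS) policy, because the second bound of [5] is stated in terms of it. We then give the upper bounds and the performance guarantee of the POMW policy.

### A. RS Policy

An RS policy has probabilities $\nu_i>0$ with $\sum_i\nu_i\le1$. In each slot, by an independent draw, it schedules node $i$ with probability $\nu_i$ and idles with the remaining probability. The following formula is known ([4, Prop. 4], [5, Prop. 3]). We derive it from (3) and (4).

***Proposition 1.*** *Under the RS policy with probabilities $\nu_i$,*
$$\lim_{t\to\infty}\mathbb{E}[D_{t,i}]=\frac1{\lambda_i}+\frac1{\nu_ip_i}.$$
*Hence its EWSAoI is $\frac1N\sum_i\omega_i\big(\frac1{\lambda_i}+\frac1{\nu_ip_i}\big)$.*

*Proof.* See Appendix A. ∎

### B. Upper Bounds of the POMW Policy

Part (b) of the next theorem is [5, Th. 2]. Part (a) is the stronger statement from which it follows.

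***Theorem 1.*** *Consider the network of Section II under the POMW policy.*

*(a) Let the $\beta_i>0$ be arbitrary, and put $\mu_i=\beta_i/\sum_j\beta_j$. For every node $i$ and every $T\ge1$,*
$$\frac1T\sum_{t=1}^T\mathbb{E}[D_{t,i}]\le\frac1{\lambda_i}+\frac1{\mu_ip_i}.\tag{6}$$

*(b) Let*
$$\mu_i'=\frac{\sqrt{\omega_i/(\lambda_ip_i)}}{\sum_j\sqrt{\omega_j/(\lambda_jp_j)}},\qquad \mu_i^M=\lambda_i\mu_i'=\frac{\sqrt{\omega_i\lambda_i/p_i}}{\sum_j\sqrt{\omega_j/(\lambda_jp_j)}}.$$
*With $\beta_i=\omega_i/(\lambda_i\mu_i'p_i)$, the EWSAoI satisfies*
$$R^{POMW}\le\frac1N\sum_i\omega_i\left(\frac1{\lambda_i\mu_i'p_i}+1\right)\le R^{RSM},\tag{7}$$
*where $R^{RSM}$ is the EWSAoI of the RS policy with probabilities $\mu_i^M$.*

*Proof.* The expected weight of the scheduled node has time average at most $\sum_j\beta_j$, so the same holds for the weight of every node. Appendix B gives the complete argument. ∎

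By Proposition 1, the right side of (6) is the long-term AoI of node $i$ under the RS policy with probabilities $\mu_i$. For $N=1$ the two policies coincide, so (6) is then tight as $T\to\infty$.

The gain of (6) over (7) can be large. For $N=30$, $\omega_i=1$, $\lambda_i=0.1$ and $p_i=0.8$, the middle term of (7) is $376$, whereas (6) gives $47.5$. Also, the choice $\beta_i=\sqrt{\omega_i/p_i}$ makes the $\mu_i$ the optimal RS probabilities of [4, Th. 5]. Summing (6) with priorities $\omega_i$ then gives, in the present model, the comparison with the optimal RS policy found in [7].

***Remark 2.*** Let $\bar G_i$ be the time average of $\mathbb{E}[G_{t,i}]$. A drift comparison with an RS policy $\nu$ bounds the combination $\sum_i\nu_i\beta_ip_i\bar G_i$, whose coefficients must then be matched to the priorities. With the choice $\nu=\mu'$ of [5], these coefficients are $\omega_i/\lambda_i$. Using (3) at that point gives only
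$$R^{POMW}\le\frac1N\sum_i\frac{\omega_i}{\lambda_i}\left(\frac1{\mu_i'p_i}+\frac1{\lambda_i}\right),$$
which has the form of [6, Th. 1] and is weaker than (7). To reach (7), the authors of [5] show that $G_{t,i}\ge\lambda_i(D_{t,i}-1)$ in every reachable belief state.

Our proof bounds each $\bar G_i$ alone, so there are no coefficients to match and no estimate on individual belief states is needed. In the language of drifts, it compares POMW with the rule that always serves node $i$. That this rule starves all other nodes does not matter.

***Remark 3.*** The proof of (6) uses the Bernoulli assumption only through $\mathbb{E}[d_{t,i}]\le1/\lambda_i$. Suppose instead that the arrivals have any joint law independent of the channels, for example a Markovian one, and that (5) is computed under that law. Then (4) still holds. The same proof gives (6) with $1/\lambda_i$ replaced by $\frac1T\sum_{t=1}^T\mathbb{E}[d_{t,i}]$.

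### C. Performance Guarantee of the POMW Policy

Following [4], the benchmark used in [5] is
$$L_B=\frac1{2N}\sum_i\omega_i\left(\frac1{q_i^*}+3\right),$$
where $q^*$ minimizes this expression subject to $0<q_i\le\lambda_i$ and $\sum_iq_i/p_i\le1$. It serves there as a lower bound on the EWSAoI of every policy. We need only its definition.

***Corollary 1*** ([5, Cor. 2]). *In the network of Section II, the POMW policy with $\beta_i=\omega_i/(\lambda_iq_i^*)$ satisfies*
$$\frac{R^{POMW}}{L_B}<\frac2{\lambda_{\min}},\qquad\lambda_{\min}=\min_i\lambda_i.$$

*Proof.* See Appendix C. ∎

## V. Conclusions

For the uplink model of [5], we derived both upper bounds on the EWSAoI of the POMW policy from the conservation of age and the maximality of the scheduled weight. The structure of the belief states is useful for computing the policy, but the bounds do not depend on it. The argument also gives a guarantee for each node and each horizon under arbitrary positive parameters. A natural next question is whether it extends to the multi-antenna model of [6], where the success probability depends on which scheduled nodes hold new packets.

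## Appendix A: Proof of Proposition 1

Fix $i$, and put $r=\nu_ip_i\in(0,1]$ and $e_t=\mathbb{E}[D_{t,i}]-1/\lambda_i-1/r$. Under the RS policy, $a_{t,i}$ is independent of $(d_{t,i},D_{t,i})$, so (4) reads
$$e_{t+1}=(1-r)\,e_t+r\left(\mathbb{E}[d_{t,i}]-\frac1{\lambda_i}\right).$$
The last term tends to $0$ by (3), and $0\le1-r<1$. Hence $e_t\to0$, and the time averages of $e_t$ tend to $0$ as well. ∎

## Appendix B: Proof of Theorem 1

**(a)** The action is a function of $\boldsymbol h_t$, so (5) gives $\mathbb{E}[a_{t,j}(D_{t,j}-d_{t,j})]=\mathbb{E}[a_{t,j}G_{t,j}]$. Summing (4) over $t=1,\dots,T$ yields, for every node $j$,
$$\sum_{t=1}^Tp_j\,\mathbb{E}[a_{t,j}G_{t,j}]=T+2-\mathbb{E}[D_{T+1,j}]\le T.\tag{8}$$
The weight of node $i$ is at most that of the scheduled node:
$$\beta_ip_iG_{t,i}\le\sum_j\beta_jp_j\,a_{t,j}G_{t,j}.$$
Take expectations, average over $t$, and apply (8) to obtain
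$$\frac1T\sum_{t=1}^T\mathbb{E}[G_{t,i}]\le\frac{\sum_j\beta_j}{\beta_ip_i}=\frac1{\mu_ip_i}.$$
By (5) and (3), $\mathbb{E}[D_{t,i}]=\mathbb{E}[d_{t,i}]+\mathbb{E}[G_{t,i}]\le1/\lambda_i+\mathbb{E}[G_{t,i}]$. This proves (6).

**(b)** Since $\omega_i/(\lambda_ip_i)$ is proportional to $(\mu_i')^2$, the given $\beta_i$ are proportional to $\mu_i'$. Thus $\mu_i=\mu_i'$. For $x,y\ge1$ we have $(x-1)(y-1)\ge0$, and so
$$x+y\le1+xy\le x+xy.\tag{9}$$
Take $x=1/\lambda_i$ and $y=1/(\mu_i'p_i)$, multiply by $\omega_i/N$, and sum over $i$. The first sum is at least $R^{POMW}$ by (6). The second is the middle term of (7). The third equals $R^{RSM}$ by Proposition 1, because $xy=1/(\mu_i^Mp_i)$ and $\sum_i\mu_i^M\le1$. ∎

## Appendix C: Proof of Corollary 1

Let $B=\sum_j\beta_j$. For the given parameters, $\omega_i/(\lambda_i\mu_ip_i)=Bq_i^*/p_i$. By (6) and the first inequality in (9),
$$NR^{POMW}\le\sum_i\omega_i+B\sum_i\frac{q_i^*}{p_i}\le\sum_i\omega_i\left(1+\frac1{\lambda_iq_i^*}\right)<\frac{2NL_B}{\lambda_{\min}}.$$
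The last step uses $\lambda_{\min}\le\lambda_i$ and $1<3/\lambda_{\min}$. ∎

## Appendix D: The Closed Form of the Weights

This appendix supports Remark 1 only. Fix a node $i$, a slot $t\ge1$, and a history $\boldsymbol h$ of positive probability. Let $s<t$ be the last slot with a reception from node $i$, or $s=0$ if there was none. Put $k=d_{s,i}$ and $m=t-s$. Both are determined by $\boldsymbol h$, and $D_{t,i}=k+m$.

The event $\{\boldsymbol h_t=\boldsymbol h\}$ prescribes only channel outcomes and the local ages of received packets. None of these involves $A_{s,i},\dots,A_{t-1,i}$, so these arrivals remain independent Bernoulli variables of mean $\lambda_i$ given the event. By (1), $\mathbb{E}[d_{t,i}\mid\boldsymbol h_t=\boldsymbol h]$ is obtained from $k$ by $m$ iterations of $z\mapsto1+(1-\lambda_i)z$. It therefore equals $1/\lambda_i+(1-\lambda_i)^m(k-1/\lambda_i)$, and
$$G_{t,i}=m+\big[1-(1-\lambda_i)^m\big]\left(k-\frac1{\lambda_i}\right).$$
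This is the expression used in [5, Algorithm 1].
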